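# The Cost of the Optimal Kite: Function Evaluations under an Asymmetric Derivative Enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kite bounds a univariate function from below by using an enclosure $[L,U]$ of its slopes, $L<0<U$, and its values at two endpoints and a center. The optimal center solves an equation that involves the function itself. We ask how many function evaluations are needed to obtain a bound at least as good as that of the optimal kite, when $[L,U]$ is kept fixed. For deterministic methods the worst-case number depends only on $\kappa=\max\{U/|L|,|L|/U\}$. It equals the number of steps in which the map $r\mapsto r(r-1/\kappa)$ takes 1 to a nonpositive number. For $k$ optimal centers the number is $k(\log_2\kappa+\Theta(\log\log\kappa))$ as $\kappa\to\infty$, uniformly in $k$. The optimal competitive ratio of certified global minimization in the same model is also $\log_2\kappa+\Theta(\log\log\kappa)$. Thus the constant ratio known for Piyavskii's method at $\kappa=1$ cannot be retained by any deterministic method as the asymmetry grows.

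**Keywords:** inclusion function, kite, interval global optimization, Piyavskii's method, competitive ratio.

## 1. Introduction

We consider guaranteed lower bounds for

$$f^*=\min_{x\in Y}f(x),\qquad Y=[a,b].$$

Suppose that an enclosure $[L,U]$ of the derivative has been computed and that the monotonicity test has failed, so $L<0<U$. Let $\mathcal F$ be the class of functions on $Y$ whose difference quotients lie in $[L,U]$. We put

$$\kappa=\max\Big\{\frac{U}{|L|},\frac{|L|}{U}\Big\},\qquad \delta=\frac1\kappa,\qquad R=(b-a)\frac{|L|U}{U-L}.$$

The *asymmetry* $\kappa$ is large when the monotonicity test fails narrowly.

Throughout, the enclosure $[L,U]$ is fixed and arithmetic is exact. A method learns about $f\in\mathcal F$ only by evaluating it at adaptively chosen points. The values $f(a)$ and $f(b)$ are given and are not counted as evaluations. We write $\tilde f$ for the least known value of $f$, and $\log$ for the logarithm to base 2.

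The *level* of an interval $I=[p,q]\subseteq Y$ is the lower bound of the linear boundary value form [9],

$$y(I)=y(p,q)=\frac{Uf(p)-Lf(q)+LU(q-p)}{U-L}.$$

It is the height at which the lines $f(p)+L(x-p)$ and $f(q)+U(x-q)$ meet. The abscissa of their intersection is denoted by $x_s(I)$. The evaluated points divide $Y$ into *cells*, and the least level of a cell is the *current bound*. No larger lower bound is valid for all functions in $\mathcal F$ with the observed values.

**Definition 1.** The *optimal kite bound with $k$ centers* is

$$K_k=\max_{a=c_0\le c_1\le\dots\le c_{k+1}=b}\ \min_{0\le i\le k}y(c_i,c_{i+1}).$$

For $k\ge1$, let $M_k(\kappa)$ be the least $N$ such that some deterministic method reaches a current bound of at least $K_k$ within $N$ evaluations, for every $f\in\mathcal F$.

**Definition 2.** A set of evaluations is an *$\varepsilon$-certificate* if $\tilde f$ exceeds the current bound by at most $\varepsilon$. The least size of an $\varepsilon$-certificate is denoted by $n_\varepsilon(f)$. The *optimal competitive ratio* $\rho(\kappa)$ is the infimum of the numbers $\rho$ for which some deterministic method finds an $\varepsilon$-certificate within $\rho\,n_\varepsilon(f)+C$ evaluations, where $C$ is independent of $f\in\mathcal F$ and $\varepsilon>0$.

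The bound $K_1$ is the optimal kite of Vinkó, Lagouanelle and Csendes [14]. They characterize its center as a fixed point, observe that computing it may be expensive, and use an approximation in their implementation. This leaves open what the optimal *bound* costs. To reach it one need not locate the center, because all the points evaluated during the search contribute to the bound.

We determine $M_1(\kappa)$ exactly (Theorem 1). We then prove that, as $\kappa\to\infty$,

$$\frac{M_k(\kappa)}{k}=\log\kappa+\Theta(\log\log\kappa),\qquad \rho(\kappa)=\log\kappa+\Theta(\log\log\kappa),$$

the first estimate being uniform in $k$ (Theorems 2 and 3). The lower bounds in these three theorems hold already for polynomials with $L<f'<U$. Finally, for $2\le k\le R/\varepsilon$, the worst-case cost of finding an $\varepsilon$-certificate when one of size at most $k$ exists is of order $k+\min\{k\log\kappa,\log(R/\varepsilon)\}$ (Corollary 1).

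Two of our methods are splitting rules for the following standard scheme.

**Algorithm 1** Best-first splitting with tolerance $\varepsilon\ge0$

*Step 1.* Start with the single cell $Y$.

*Step 2.* Select the leftmost cell $I=[p,q]$ of least level. Stop if $\tilde f-y(I)\le\varepsilon$.

*Step 3.* Choose $c\in(p,q)$ and evaluate $f(c)$. Replace $I$ by its left child $[p,c]$ and its right child $[c,q]$. Go to Step 2.

## 2. Known splitting points and their guarantees

### 2.1. Earlier work

Baumann [2] found the best center for the centered form on $[p,q]$, namely $(pU-qL)/(U-L)$. Sotiropoulos and Grapsa [13] combined this center with pruning. Casado et al. [3] built support functions from endpoint values and a derivative enclosure. The kite [14] combines centered and boundary value forms, and Lagouanelle and Soubry [7] studied optimal kites with several centers.

For $\kappa=1$, Algorithm 1 with $c=x_s(I)$ is the method of Piyavskii [10] and Shubert [12]. The work closest to ours is its analysis by Hansen, Jaumard and Lu [5], who improved a result of Danilin [4]. Let $n_B$ be the number of evaluations of a best possible algorithm. They proved that Piyavskii's method needs at most $2n_B+1$ evaluations for a bound within $\varepsilon$ of the optimum, and at most $4n_B+1$ if a corresponding point is also required. Bachoc, Cesari and Gerchinovitz [1] and Zhao [15] give instance-dependent estimates in any dimension, again for a symmetric Lipschitz condition.

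One can apply these results after enlarging $[L,U]$ to a symmetric interval, but the comparison is then with weaker certificates. For a constant function and small $\varepsilon$, the enlargement multiplies the necessary number of cells by about $(\kappa+1)/2$. Splitting at $x_s(I)$ with the true slopes can also lose a factor $\kappa$ (Example 2). We know of no earlier determination of the optimal dependence on $\kappa$.

### 2.2. Monotone coordinates

An affine change of $x$, with a reflection if necessary, preserves levels, $\kappa$ and $R$. We therefore assume $L=-1$ and $U=\kappa$, so that $b-a=(1+\delta)R$. Define

$$A(x)=\frac{x+f(x)}{1+\delta},\qquad B(x)=\frac{x-\delta f(x)}{1+\delta}.$$

Both functions are nondecreasing exactly when $f\in\mathcal F$. Substitution gives

$$f=A-B,\quad x=\delta A+B,\quad y(p,q)=A(p)-B(q),\quad x_s([p,q])=\delta A(p)+B(q).\tag{1}$$

In particular, passing to a subinterval cannot decrease the level.

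For $c\in I=[p,q]$ put $\alpha_I(c)=A(c)-A(p)$ and $\beta_I(c)=B(q)-B(c)$. These functions are nonnegative, $\alpha_I$ is nondecreasing, and $\beta_I$ is nonincreasing. From (1),

$$\begin{aligned}y(p,c)&=y(I)+\beta_I(c),& y(c,q)&=y(I)+\alpha_I(c),\\ f(c)&=y(I)+\alpha_I(c)+\beta_I(c),\qquad& x_s(I)-c&=\beta_I(c)-\delta\alpha_I(c).\end{aligned}\tag{2}$$

In particular, $x_s(I)-p=f(p)-y(I)$ and $q-x_s(I)=\delta(f(q)-y(I))$.

Given a target $\tau$, we call an interval *low* if its level is less than $\tau$. If $\tau\le K_k$ and $c_1,\dots,c_k$ are optimal centers, then no low interval is contained in any $[c_i,c_{i+1}]$. Hence every low cell has a center in its interior, and there are at most $k$ non-overlapping low cells.

### 2.3. Baumann's center for a known target

For $y(I)<t\le\min\{f(p),f(q)\}$ define

$$c_I(t)=x_s(I)-(1-\delta)(t-y(I)).$$

This is Baumann's center of the interval that remains when both ends of $I$ are pruned at height $t$, as in [14, Lemma 4(d)].

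**LEMMA 1.** *The point $c=c_I(t)$ is interior to $I$, and $y(p,c)-t=\delta\,(y(c,q)-t)$.*

*Proof.* We have $0\le x_s(I)-c<t-y(I)\le x_s(I)-p$ and $x_s(I)<q$. The identity follows from (2) and $\beta_I(c)-\delta\alpha_I(c)=(1-\delta)(t-y(I))$. □

**PROPOSITION 1.** *If $k\ge1$ and a number $\tau\le K_k$ is given, then a current bound of at least $\tau$ can be reached within $2k-1$ evaluations, for every $\kappa$.*

*Proof.* Split each low cell $I$ at $c_I(\tau)$. By Lemma 1, either both children are low or neither is. The low cells thus form a full binary tree with at most $k$ leaves. □

The dependence on $\kappa$ found below is therefore due to not knowing the attainable level.

## 3. The cost of the optimal kite

### 3.1. One center

Define

$$r_0=1,\qquad r_{j+1}=r_j\,(r_j-\delta)^+,\qquad m=m(\kappa)=\min\{j: r_j=0\},$$

where $z^+=\max\{z,0\}$.

**PROPOSITION 2.** *We have $m=1$ for $\kappa=1$, $m=2$ for $1<\kappa\le2$, and $m=3$ for $2<\kappa\le2+\sqrt2$. For every $\kappa\ge2$,*

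$$|m(\kappa)-\log(\kappa\log\kappa)|<2.$$

*Proof.* The listed values follow from $r_1=1-\delta$ and $r_2=(1-\delta)(1-2\delta)^+$.

Since $r_{j+1}\le(1-\delta)r_j^2$, we have $r_j\le e^{-\delta(2^j-1)}$. Thus $m$ is finite. For $\kappa\ge3$, the inequality $r_{m-2}>\delta$ gives $2^{m-2}<1+\kappa\ln\kappa\le\kappa\log\kappa$. For $2\le\kappa<3$ the upper estimate follows from the listed values.

The lower estimate is trivial for $\kappa<4$. Otherwise let $j=\lfloor\log\kappa\rfloor-1$ and $i=\lfloor\log\log\kappa\rfloor-1$. From $1-r_{l+1}\le2(1-r_l)+\delta$ we get $r_j\ge1-2^j\delta\ge1/2$. Moreover, $r_{l+1}\ge r_l^2/2$ whenever $r_l\ge2\delta$. Induction gives $r_{j+l}\ge2\cdot4^{-2^l}\ge2\delta$ for $0\le l\le i$. Hence $m\ge j+i+2>\log(\kappa\log\kappa)-2$. □

**THEOREM 1.** *For every $\kappa\ge1$, $M_1(\kappa)=m(\kappa)$.*

Here we prove the upper bound. The lower bound is the case $k=1$ of Proposition 3. In the following algorithm $\alpha$, $\beta$ and $x_s$ always refer to the starting interval $Y$.

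**Algorithm 2** Reaching the optimal kite bound

*Step i.* Set $p=a$ and $q=b$. Perform Steps ii–iv for $j=m-1,\dots,0$.

*Step ii.* Let $h=\min\{x_s-p,\alpha(q)\}$. If $\beta(q)\ge r_jh$, pass to the next $j$.

*Step iii.* Evaluate $f$ at $c=x_s-(r_j-\delta)^+h$.

*Step iv.* If $\alpha(c)\ge\beta(c)$, set $q=c$. Otherwise set $p=c$.

**LEMMA 2.** *Every cell $[u,v]$ left by Algorithm 2 satisfies*

$$y(u,v)\ge\min\{y(a,u),y(v,b)\}.\tag{3}$$

*Consequently the current bound is at least $K_1$, and $M_1(\kappa)\le m(\kappa)$.*

*Proof.* At all times $p\le x_s$, $\alpha(p)\le\beta(p)$ and $\alpha(q)\ge\beta(q)$. If Step iii is reached, then $h>0$ and

$$x_s-q=\beta(q)-\delta\alpha(q)<(r_j-\delta)h\le x_s-c<h\le x_s-p.$$

So $p<c<q$.

We claim that after round $j$ we have $\beta(q)\ge r_jh$, where $h$ is computed from the updated $p$ and $q$. Before the first round this holds with $j=m$, since $r_m=0$. Assume it for $j+1$. There is nothing to prove if round $j$ is skipped. Otherwise let $h'$ be the new value of $h$.

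(i) If $q$ is replaced by $c$, then $h'\le\min\{h,\alpha(c)\}$. By (2),

$$\beta(c)=(r_j-\delta)^+h+\delta\alpha(c)\ge r_jh'.$$

(ii) If $p$ is replaced by $c$, then $h'\le(r_j-\delta)^+h$. Hence $r_jh'\le r_{j+1}h\le\beta(q)$.

This proves the claim. For $j=0$ it says that $\beta(q)\ge\min\{\beta(p)-\delta\alpha(p),\alpha(q)\}$. As $\delta\le1$,

$$\alpha(p)+\beta(q)\ge\min\{\beta(p),\alpha(q)\},$$

which is (3) for the cell $[p,q]$. For a cell with $v\le p$ we have $\beta(v)\ge\beta(p)\ge\alpha(p)\ge\alpha(v)$, so $y(u,v)\ge y(a,v)\ge y(v,b)$. For a cell with $u\ge q$ we similarly have $y(u,v)\ge y(u,b)\ge y(a,u)$.

Finally, let $c^*$ be an optimal center. If $c^*\in[u,v]$, then the right side of (3) is at least $\min\{y(a,c^*),y(c^*,b)\}=K_1$. Otherwise $[u,v]$ lies in $[a,c^*]$ or in $[c^*,b]$, and again $y(u,v)\ge K_1$. □

*Example 1.* The example in [14] is $f(x)=x^2-x$ on $[0,0.75]$, with $[L,U]=[-1,0.5]$. Here $\kappa=2$ and $K_1\approx-0.31066$. In the original variable, Algorithm 2 evaluates $f$ at $3/8$ and $15/32$. The three cells have levels approximately $-0.28125$, $-0.27539$ and $-0.30176$. Two explicitly computed points thus give more than the exact fixed point.

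*Example 2.* Let $f(a)=f(b)=R$, and let $f$ first rise with slope $\kappa$ to height $2R$ and then fall with slope $-1$. A center at the peak gives $K_1=R$, while $y(Y)=0$. On the falling part $\alpha_Y=R$. By (2), each split at $x_s(I)$ raises the level of the leftmost cell by $\delta R$ until it reaches $R$, and the other cells have level at least $R$ until then. Piyavskii's rule therefore needs at least $\kappa$ evaluations. In comparison, $m(10)=6$ and $m(100)=10$.

### 3.2. A lower bound for any number of centers

**LEMMA 3.** *Let $k\ge1$ and $n\ge0$, and suppose that $1>s_0>\dots>s_n>0$ satisfy $s_{j+1}=s_j(s_j-\delta)$. There are a finite family in $\mathcal F$ and a number $\gamma>0$ with the following properties.*

*(a) Every member satisfies $K_k=f^*$.*

*(b) For every deterministic method there is a member on which the current bound is at most $f^*-\gamma$ throughout the first $k(n+1)-1$ evaluations.*

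*One can take $\gamma=3R\,\big(s_n(1-s_0)/3\big)^k$.*

*Proof.* Translate $Y$ to $[-R,\delta R]$. Consider a staircase in the $(\alpha,\beta)$ plane from $(0,R)$ to $(R,0)$, made of steps to the right and steps down. Through $x=\delta\alpha-\beta$ and $f=\alpha+\beta$ it defines a function on $Y$ with slopes $\kappa$ and $-1$. For this function $y(p,q)=\alpha(p)+\beta(q)$.

Call $[-h,\delta H-\ell]$ the *shadow* of the box $[0,H]\times[\ell,h]$. If the staircase passes through the corners $(0,h)$ and $(H,\ell)$, then the shadow has level $\ell$.

*The tree.* We build a binary tree of boxes

$$Q(o,g,j)=[0,g]\times[o+s_jg,\ o+g]$$

with root $Q(0,R,n)$. For $j\ge1$ the children of $Q(o,g,j)$ are

$$Q(o,g,j-1)\quad\text{and}\quad Q\big(o,(s_{j-1}-\delta)g,j-1\big).$$

Both lie in their parent, and their shadows meet only at $-o-(s_{j-1}-\delta)g$.

A box with $j=0$ ends a *stage*. It is a leaf if it ends the $k$th stage. Otherwise put $\ell=o+s_0g$ and $g'=(1-s_0)g/3$, and let its children be

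$$Q(\ell+2g',g',n)\quad\text{and}\quad Q(\ell,g',n).$$

These also lie in their parent, and their shadows are separated by the point $-\ell-g'$. Every leaf has depth $D=k(n+1)-1$.

*The functions.* Let $Q_d=[0,H_d]\times[\ell_d,h_d]$, $0\le d\le D$, be the path to a leaf, and put $H_{-1}=R$, $\ell_{-1}=0$. To this leaf we assign the staircase

$$(0,R),\ (0,h_D),\ (H_D,h_D),\ (H_D,\ell_D),\ (H_{D-1},\ell_D),\ (H_{D-1},\ell_{D-1}),\ \dots,\ (R,0).$$

It passes through the two required corners of each $Q_d$. All leaves below $Q_d$ give the same function outside the interior of the shadow of $Q_d$.

*Proof of (a).* Let $Q(o_i,g_i,0)$ end stage $i$ on the path. Then $o_1=0$ and $o_i+g_i\ge o_k+g_k=h_D$. Put $o_{k+1}=h_D$, and define $P_i=(g_i,o_{i+1})$ for $1\le i\le k$ and $P_0=(R,0)$.

The point $P_k$ is a corner of the staircase. If $i<k$ and $Q_d$ ends stage $i$, then $\ell_d\le o_{i+1}\le\ell_{d+1}$, so $P_i$ lies on the vertical step at $\alpha=H_d$.

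Use $P_k,\dots,P_1$ as centers. The first cell has level $h_D$. The cell between $P_i$ and $P_{i-1}$ has level $g_i+o_i\ge h_D$. Since $f$ takes the value $h_D$ at $(0,h_D)$, we obtain $K_k=f^*=h_D$.

*Proof of (b).* Suppose that none of the first $d$ evaluations is interior to the shadow of $Q_d$. Then all leaves below $Q_d$ give the same answers, and hence the same next evaluation point. Choose a child $Q_{d+1}$ whose shadow does not have that point in its interior. (If the method has stopped, choose either child.) After $D$ steps the shadow of $Q_D$ lies in one cell. The current bound is therefore at most $\ell_D=f^*-(1-s_0)g_k$.

A stage that starts with $Q(o,g,n)$ ends with a box $Q(o,g_i,0)$ contained in it, so $g_i\ge s_ng$. The next stage starts with parameter $(1-s_0)g_i/3$. Thus $(1-s_0)g_k\ge\gamma$. □

**PROPOSITION 3.** *For all $k\ge1$ and $\kappa\ge1$, $M_k(\kappa)\ge k\,m(\kappa)$ and $\rho(\kappa)\ge m(\kappa)$. Both bounds remain valid if $\mathcal F$ is replaced by the class of polynomials with $L<f'<U$ on $Y$.*

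*Proof.* Take $n=m-1$. Since $r_0,\dots,r_{m-1}$ are positive, by continuity the hypothesis of Lemma 3 holds when $s_0<1$ is close to 1. This gives $M_k\ge km$.

Let $\varepsilon=\gamma/3$. For each member of the family, the $k$ centers and a minimizer form an $\varepsilon$-certificate. Every method needs at least $km$ evaluations to find a certificate for some member. An admissible pair $\rho,C$ in Definition 2 therefore satisfies $km\le\rho(k+1)+C$ for all $k$, and so $\rho\ge m$.

For polynomials, choose $0<\lambda<1$ such that $|\lambda f-f|<\gamma/6$ on $Y$ for all members $f$. Apply the proof of Lemma 3(b) to the functions $\lambda f$. It selects a member $f$ and at most $D$ evaluation points.

The Bernstein polynomials of $\lambda f$ on $Y$ converge uniformly, and their derivatives lie in $[\lambda L,\lambda U]$. Correct them by the Lagrange interpolant of their errors at $a$, $b$ and the evaluation points. The corrections tend to zero in $C^1$. We thus obtain a polynomial $P$ with $L<P'<U$ and $|P-f|<\gamma/6$, on which the method makes the same first $D$ evaluations as on $\lambda f$.

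Each level of $P$ differs from the corresponding level of $f$ by less than $\gamma/6$. Hence $n_\varepsilon(P)\le k+1$, and after these evaluations the current bound for $P$ is more than $2\gamma/3$ below the value $K_k$ of $P$. Both conclusions follow as before. □

This completes the proof of Theorem 1.

Randomization can reduce the lower bound $km$ on $\mathcal F$ by at most a factor of two. To see this, fix the random bits of the method and choose the leaf uniformly. Let $N_d$ be the index of the first evaluation interior to the shadow of $Q_d$. This index and its point are determined by $Q_d$, so $N_{d+1}\ge N_d+1$ with conditional probability at least $1/2$. Hence $\mathbb E N_D\ge1+D/2>km/2$. Averaging over the random bits, some member of the family requires more than $km/2$ evaluations in expectation.

### 3.3. An asymptotically optimal rule for several centers

Repeating Algorithm 2 will give $M_k\le(2k-1)m$. To remove the factor two we let the searches for different centers share their evaluations. The next lemma describes the precision that one search requires.

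Let $I=[p,q]$ be split at a point $c\le x_s(I)$, and put $J=[p,c]$ and $H=\alpha_I(c)$. Let $\nu_J$ be the measure with density

$$\frac{1}{(c-x+\delta H)\ln(2\kappa+1)}\qquad\text{on }J\cap[c-2H,c].$$

If $H=0$, let $\nu_J=0$. In either case the total mass is at most 1. Put $\Lambda=(2\kappa+1)\ln(2\kappa+1)$.

**LEMMA 4.** *If $[u,v]\subseteq J$ and $y(u,v)<y(v,q)$, then $\nu_J([u,v])\ge1/\Lambda$.*

*Proof.* By (1), the hypothesis gives $\beta_I(v)<A(v)-A(u)\le H$. Put $d=c-v$. By (2) and $c\le x_s(I)$, we have $\beta_I(v)\ge d$ and $\beta_I(v)\ge\beta_I(c)\ge\delta H$. Therefore $0\le d<H$ and

$$v-u\ge\delta\,(A(v)-A(u))>w:=\delta(d+\delta H)/2.$$

Since $d+w\le2H$,

$$\ln(2\kappa+1)\,\nu_J([u,v])\ge\int_d^{d+w}\frac{dz}{z+\delta H}=\ln\Big(1+\frac\delta2\Big)\ge\frac1{2\kappa+1}.\qquad\square$$

Put

$$S=\log(2\kappa),\qquad\eta=\frac1{8S}.$$

Each cell will carry an absolutely continuous measure $\mu$ and a number $\theta$. The number $\theta$ serves only the analysis. The rule bisects $\mu$ and gives each left child a small amount of fresh mass. The latter device resembles weight sharing in online prediction [6].

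**Algorithm 3** Weighted splitting rule for Algorithm 1

The cell $Y$ carries $(\mu,\theta)=(0,\eta)$. A selected cell $I=[p,q]$ with data $(\mu,\theta)$ is split as follows.

*Step i.* Let $\hat c=x_s(I)-(1-\delta)\varepsilon/2$.

*Step ii.* If $\mu([p,\hat c])\le1/2$, split at $c=\hat c$. The right child receives $(\mu,\theta)$ and is called *marked*.

*Step iii.* Otherwise split at the least $c$ with $\mu([p,c])=1/2$. The right child receives $(2\mu,2\theta)$.

*Step iv.* In both cases the left child $J$ receives $\big((2-4\eta)\mu+\eta\nu_J,\ \eta\big)$. Each measure is restricted to the cell that receives it.

A cell is split only if both endpoint values exceed $y(I)+\varepsilon$. Hence $p<c\le\hat c\le x_s(I)<q$. The three updates preserve the inequalities

$$\theta\ge\eta,\qquad\mu(I)+\theta\le1.\tag{4}$$

**LEMMA 5.** *Let $T$ be the tree of the cells split during the first $N\ge1$ evaluations of Algorithm 3.*

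*(a) The number of marked cells in $T$ is less than the number of leaves of $T$.*

*(b) The level of a left child in $T$ exceeds that of its parent by more than $\varepsilon/2$.*

*(c) A chain of successive right children contains at most $\log(1/\eta)=3+\log S$ unmarked cells.*

*(d) If $\tau\le K_k$, then $T$ has at most $kG$ unmarked low cells, where $G=S+3\log S+14$.*

*Proof.* Suppose that $I$ is split at $c$ and that one of its children belongs to $T$. Write $\alpha=\alpha_I(c)$ and $\beta=\beta_I(c)$. The algorithm did not stop when it selected that child, so $\alpha+\beta=f(c)-y(I)>\varepsilon$.

(a) If the child is marked, then $\beta-\delta\alpha=(1-\delta)\varepsilon/2$. Hence

$$(1+\delta)(\alpha-\beta)=(1-\delta)(\alpha+\beta-\varepsilon)\ge0.$$

By (2) the left sibling has no greater level, so it was split earlier. Thus the parent of a marked cell of $T$ has two children in $T$. The number of vertices with two children is one less than the number of leaves.

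(b) Since $c\le\hat c$,

$$(1+\delta)\beta=\delta(\alpha+\beta)+(\beta-\delta\alpha)>\delta\varepsilon+(1-\delta)\varepsilon/2=(1+\delta)\varepsilon/2.$$

(c) An unmarked right child doubles $\theta$, and a marked one preserves it. Apply (4).

(d) Fix optimal centers $c_1,\dots,c_k$. Assign a low cell $[p,q]$ to the largest index $i$ with $c_i<q$. Then $1\le i\le k$ and $p<c_i<q\le c_{i+1}$.

The cells of $T$ assigned to $i$ are nested, and a cell lying between two of them is also low and assigned to $i$. If there are any, they form a path $I_0\supset I_1\supset\dots\supset I_e$ in $T$. If none of $I_1,\dots,I_e$ is a left child, then by (c) the path has fewer than $G$ unmarked cells.

Otherwise let $J=I_t$ be the first left child with $t\ge1$. Among $I_0,\dots,I_t$ there are at most $5+\log S$ unmarked cells, by (c). Let $n$ be the number of unmarked cells after $I_t$.

Write $I_{t-1}=[p,q]$ and $I_e=[u,v]$. Then $[v,q]\subseteq[c_i,c_{i+1}]$, so $y(v,q)\ge\tau>y(u,v)$, and Lemma 4 applies. By the update rules, the measure carried by $I_e$ is at least $\eta(2-4\eta)^n\nu_J$ on $I_e$. From (4) we conclude that

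$$\eta\,(2-4\eta)^n\le\Lambda.$$

Now $\log(2-4\eta)\ge1-4\eta\ge(1+1/S)^{-1}$ and $\Lambda\le4\kappa S=2^{S+1}S$. As $S\ge1$,

$$n\le(1+1/S)(S+4+2\log S)\le S+2\log S+9.$$

Each index is therefore assigned at most $G$ unmarked cells. □

**THEOREM 2.** *For all $k\ge1$ and $\kappa\ge1$,*

$$k\,m(\kappa)\le M_k(\kappa)\le\min\big\{(2k-1)\,m(\kappa),\ k\,(\log\kappa+3\log\log(2\kappa)+16)\big\}.$$

*Each of the two upper bounds is achieved by a method that does not use $k$.*

*Proof.* The lower bound is Proposition 3. Put $\tau=K_k$ and fix optimal centers.

For the first upper bound, repeatedly apply Algorithm 2 to a cell of least level. Suppose that it is applied to a low cell $[p,q]$ with $j$ interior centers. No resulting low cell $[u,v]$ has all $j$ in its interior. Otherwise $y(p,u)\ge\tau$ and $y(v,q)\ge\tau$, contrary to (3).

We show by induction on $j\ge1$ that at most $2j-1$ applications are made to low cells within $[p,q]$. If no resulting cell is low, the number is 1. If exactly one is low, it is at most $1+2(j-1)-1$. If at least two are low, it is at most $1+2j-2$. Each application uses at most $m$ evaluations.

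For the second upper bound, use Algorithm 3 with $\varepsilon=0$. As long as the current bound is below $\tau$, the algorithm does not stop, and it splits only low cells. Their tree has at most $k$ leaves. By Lemma 5(a) and (d), it has fewer than $k(G+1)$ vertices. □

## 4. Global minimization with a tolerance

### 4.1. The optimal competitive ratio

A certificate needs a good value $\tilde f$ as well as a good lower bound. The following lemma limits the number of cells that can compete before such a value is found.

**LEMMA 6.** *Let $\varepsilon>0$, $k=n_\varepsilon(f)$ and $y^\circ\le f^*$. Consider non-overlapping intervals whose endpoint values all exceed $y^\circ+\varepsilon$. If their levels are at most $y^\circ$, there are at most $2k+1$ of them. If their levels are at most $y^\circ+\varepsilon/3$, there are at most $3k+2$.*

*Proof.* The $k+1$ cells of a smallest certificate have levels at least $f^*-\varepsilon$. At most $k$ of the given intervals have a point of this certificate in their interior. Suppose that $j\ge2$ of the others lie in one cell of the certificate, and list them from left to right as $[p_1,q_1],\dots,[p_j,q_j]$. By (1),

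$$\sum_{l=1}^j y(p_l,q_l)\ge y(p_1,q_j)+\sum_{l=1}^{j-1}f(q_l)>j\,y^\circ+(j-2)\varepsilon.$$

This excludes $j=2$ in the first case and $j=3$ in the second. □

**THEOREM 3.** *For every $f\in\mathcal F$ and $\varepsilon>0$, Algorithm 3 finds an $\varepsilon$-certificate within*

$$(n_\varepsilon(f)+1)\,(\log\kappa+7\log\log(2\kappa)+33)$$

*evaluations. Hence*

$$m(\kappa)\le\rho(\kappa)\le\log\kappa+7\log\log(2\kappa)+33.$$

*Proof.* Let $k=n_\varepsilon(f)$ and $\tau=f^*-\varepsilon$, so that $\tau\le K_k$. Suppose that $N\ge1$ splits have been made. Let $T$ be their tree and $y^\circ$ the level of the last cell split.

All cells of $T$ have level at most $y^\circ\le f^*$. Their endpoint values exceed $y^\circ+\varepsilon$, since the algorithm did not stop before the last split. By Lemma 6, $T$ has at most $2k+1$ leaves. By Lemma 5, it has at most $2k$ marked cells and at most $kG$ unmarked low cells.

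On a path from the root to a leaf, the cells that are not low form a final segment, and their levels lie in $[f^*-\varepsilon,f^*]$. By Lemma 5(b), this segment contains at most one left child after its first cell. By Lemma 5(c), it contains at most $2+2(3+\log S)$ unmarked cells. Altogether,

$$N\le2k+kG+(2k+1)(8+2\log S)\le(k+1)(S+7\log S+32).$$

The lower bound on $\rho(\kappa)$ is Proposition 3. □

### 4.2. A fixed tolerance

In Proposition 3 the tolerance decreases exponentially with $k$. We now show that the asymmetry has less effect at coarser tolerances.

By Lemma 1, a split at $c_I(t)$ may be read as a comparison of $t$ with an unknown target. The comparison can mislead only when a low cell disappears or is replaced by two. This is a search with a limited number of lies, as studied by Rivest et al. [11], and we treat it with the multiplicative weights of Littlestone and Warmuth [8]. Let $0<\varepsilon\le R$.

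**Algorithm 4** Splitting rule with weighted targets for Algorithm 1

Initially each of the targets $y(Y)+j\varepsilon/3$, $j=1,\dots,\lfloor3R/\varepsilon\rfloor$, has weight 1. A selected cell $I=[p,q]$ is split as follows.

*Step i.* Delete all targets outside $(y(I),\tilde f\,]$.

*Step ii.* Let $t$ be a weighted median among the remaining targets. Split at $c=c_I(t)$.

*Step iii.* If $y(c,q)\ge t$, halve the weights of all targets $\le t$. Otherwise halve the weights of all targets $\ge t$.

From $\beta_Y(a)+\delta\alpha_Y(b)=(1+\delta)R$ we get $\tilde f\le y(Y)+R$. The intervals $(y(I),\tilde f\,]$ are nested, and each has length greater than $\varepsilon$ when a split is made. Hence there is always a remaining target in $(y(I),y(I)+\varepsilon/3]$.

**THEOREM 4.** *Let $0<\varepsilon\le R$. The following statements hold for every $\kappa\ge1$.*

1. *For every $f\in\mathcal F$, Algorithm 4 finds an $\varepsilon$-certificate within $15\,n_\varepsilon(f)+\frac52\log(R/\varepsilon)+13$ evaluations.*

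2. *For every $k\ge1$ and every deterministic method, there is an $f\in\mathcal F$ with $n_\varepsilon(f)\le k+1$ on which the method needs at least $\min\{k\log\kappa,\log(R/\varepsilon)\}-5k$ evaluations to find an $\varepsilon$-certificate.*

*Proof.* 1. Let $k=n_\varepsilon(f)$. Suppose that an $N$th split is made, on a cell of level $y^\circ$. Choose a target $\tau\in(y^\circ,y^\circ+\varepsilon/3]$. It has not been deleted.

The low cells that exist at some time before the $N$th split form a binary tree. Their endpoint values exceed $y^\circ+\varepsilon$. By Lemma 6 the tree has at most $3k+2$ leaves, and so at most $3k+1$ vertices with two children.

Each of the first $N-1$ splits is applied to a low cell. It halves the weight of $\tau$ only if $y(c,q)\ge t\ge\tau$ or $y(c,q)<t\le\tau$. By Lemma 1, neither child is low in the first case and both are low in the second. So the weight of $\tau$ is halved at most $6k+3$ times.

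Every split multiplies the total weight by at most $3/4$. Therefore

$$2^{-(6k+3)}\le\frac{3R}{\varepsilon}\Big(\frac34\Big)^{N-1}.$$

The assertion follows because $1/\log(4/3)<2.41$.

2. Put $n=\lfloor\min\{\log\kappa,\ k^{-1}\log(R/\varepsilon)\}\rfloor-5$. The assertion is trivial if $n<0$. Otherwise take $s_0=1-2^{-n-2}$ and $s_{j+1}=s_j(s_j-\delta)$. As in Proposition 2, $1-s_j\le2^j(1-s_0+\delta)\le1/2$ for $j\le n$. Lemma 3 applies with

$$\gamma>2^{-k(n+5)}R\ge\varepsilon.$$

Every member of its family has $n_\varepsilon(f)\le k+1$. On some member the method needs at least $k(n+1)$ evaluations, and this is at least the stated number. □

**COROLLARY 1.** *Let $2\le k\le R/\varepsilon$. On the class of functions $f\in\mathcal F$ with $n_\varepsilon(f)\le k$, the optimal deterministic worst-case number of evaluations for finding an $\varepsilon$-certificate is*

$$\Theta\big(k+\min\{k\log\kappa,\ \log(R/\varepsilon)\}\big),$$

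*with absolute constants.*

*Proof.* For the upper bound, run Algorithms 3 and 4 alternately on separate lists until one of them stops.

For the lower bound, let $W$ be the number in question and $E$ the minimum in the formula. Theorem 4, applied with $k-1$, gives $W\ge E/2-5k$.

Now let $f$ vanish on $[a,a+k(1+\delta)\varepsilon]$ and have slope $\kappa$ on the rest of $Y$. A cell meeting the flat part in an interval of length $w>0$ has level $-w/(1+\delta)$. Hence $n_\varepsilon(f)=k-1$, and $W\ge k/2$. Together the two estimates give $13W\ge k+E/2$. □

## 5. Summary

For a fixed derivative enclosure, the bound of the optimal kite can be reached without solving its fixed point equation. The exact worst-case cost is $m(\kappa)$ evaluations, and two suffice whenever $\kappa\le2$. For several centers and for certified minimization, the optimal loss against a best choice of points is a factor $\log\kappa+\Theta(\log\log\kappa)$ as $\kappa\to\infty$. Piyavskii's splitting point can lose a factor $\kappa$ in reaching the optimal kite bound.

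For $k\ge2$ and for $\rho(\kappa)$ we have not determined the coefficient of $\log\log\kappa$, and the additive constants have not been optimized. The lower bounds use functions whose slopes come close to $L$ and $U$. They do not apply to methods that obtain sharper derivative enclosures on subintervals. The practical efficiency of the rules has not been tested.
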